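# ON ODD POWERS OF CONVEX POLYNOMIALS AND EXACT CERTIFICATES OF BOUNDED ORDER IN CONVEX POLYNOMIAL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The order at which the Lasserre hierarchy solves a convex polynomial optimization problem cannot be bounded in terms of the size of the problem, and it may be infinite. [E. de Klerk and M. Laurent, *SIAM J. Optim.* **21**, 824–832, 2011.] We show that this changes if one certifies an odd power of the objective minus its optimal value. For every even $d\ge4$ there is a constant $C$ with the following property: if $f$ is a nonnegative convex polynomial of degree at most $d$ in $n\ge2$ variables, then $f^k$ is a sum of squares for all $k\ge n^C$. The polynomial need not be homogeneous, and its zeros may be degenerate. Hence every convex polynomial problem with a Slater point and finite optimal value has an exact odd-power certificate whose order depends only on $n$ and $d$. We also show that the odd exponent must grow at least linearly with $n$ in the worst case, already for quartics.

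**Key words.** convex polynomial, sum of squares, odd power, Positivstellensatz, Lasserre hierarchy

**AMS subject classifications.** 90C23, 90C25, 14P10

## 1. Polynomial optimization and odd-power certificates

Consider the problem

$$p_{\min}=\inf_{x\in\mathbb R^n}\{p_0(x): p_i(x)\ge0\ (i=1,\dots,m)\},\tag{1.1}$$

where $p_0,\dots,p_m\in\mathbb R[x]$. Throughout, $n\ge2$, and $d\ge4$ is an even upper bound on the degrees.

Let $\Sigma^2$ be the cone of sums of squares of polynomials. We write $\mathcal M_t(p_1,\dots,p_m)$ for the set of polynomials $\sigma_0+\sum_i\sigma_ip_i$ in which every $\sigma_i$ lies in $\Sigma^2$ and every summand has degree at most $2t$. Lasserre's relaxation of order $t$ [8] certifies the inequality $\lambda\le p_{\min}$ by showing that $p_0-\lambda$ belongs to this set. For any odd $k$, the same inequality is certified by

$$(p_0-\lambda)^k\in\mathcal M_t(p_1,\dots,p_m).\tag{1.2}$$

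### 1.1. Convex problems

Extending a theorem of Lasserre [9], de Klerk and Laurent [7] proved finite convergence of the hierarchy for convex problems. They assume a Slater point, an Archimedean quadratic module, and a positive definite Hessian of $p_0$ at the minimizer.

They also found two obstructions. Let $p$ be a convex form that is not a sum of squares; such forms exist by Blekherman [4] and Saunderson [13]. If $p$ is minimized over the unit ball, no relaxation is exact [7, Remark 3.2]. If $p+\varepsilon\|x\|^2$ is minimized instead, the exact order is finite but is unbounded as $\varepsilon\to0$ [7, Theorem 4.2]. Quantitative bounds on the exact order (see [19] for recent work) must therefore involve more than $n$, $m$ and $d$.

Both obstructions concern $k=1$. We ask whether there are $k$ and $t$, depending only on $n$ and $d$, for which (1.2) is exact on all convex problems. We work under the following conditions.

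**ASSUMPTION 1.**

1. *The polynomials $p_0,-p_1,\dots,-p_m$ are convex on $\mathbb R^n$.*
2. *Some feasible point satisfies every non-affine constraint strictly.*
3. *$p_{\min}>-\infty$.*

No Hessian, compactness or Archimedean condition is imposed. The answer is affirmative, with $k$ and $t$ polynomial in $n$ for fixed $d$ (Corollary 3.7). It follows from a uniform bound on the exponent needed to make a nonnegative convex polynomial a sum of squares (Theorem 3.6). Theorem 4.1 gives a linear lower bound.

### 1.2. Earlier work on odd powers

Stengle [18] found a nonnegative form with no odd power in $\Sigma^2$. Such forms are called *stubborn*. They include the Motzkin form and are studied in [5, 2].

Scheiderer [14] proved that all sufficiently high powers of a positive definite form are sums of squares. This covers any single convex form, since a convex form is positive definite modulo its zero subspace. It does not cover $p_0-p_{\min}$, whose homogenization vanishes at the minimizers and may also vanish at infinity. Moreover, positive definiteness alone gives no uniform exponent, since stubborn forms are limits of positive definite ones.

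To my knowledge, neither a uniform exponent for convex polynomials nor a polynomial bound on it has appeared in the literature.

## 2. Multipliers and sums of squares

We need two classical results. The first is the existence of Lagrange multipliers.

**THEOREM 2.1** ([12, Theorem 28.2]). *Under Assumption 1 there is $\bar y\in\mathbb R^m_+$ such that $p_0-p_{\min}-\sum_i\bar y_ip_i\ge0$ on $\mathbb R^n$.*

**THEOREM 2.2** (Reznick [11], with a weaker constant). *Let $\Pi(Z)$ be a positive definite form of degree $e$ in $n'$ variables. Let $\kappa$ be the ratio of its maximum to its minimum on the unit sphere. Then $\|Z\|^{2J}\Pi(Z)$ is a sum of squares for every integer $J\ge n'e^2\kappa$.*

For odd $k$, the binary form $\Phi_k(u,v)=(u^k-v^k)/(u-v)$ is nonnegative, and hence a sum of squares. We use it through the identity

$$(f+g)^k=f^k+g\,\Phi_k(f+g,f).\tag{2.1}$$

The next lemma trades a multiplier for an odd power. Together with Theorem 2.2, it gives a quantitative version of Scheiderer's theorem for positive definite forms.

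**LEMMA 2.3.** *Let $X,Y\in\mathbb R[x]$, $J\in\mathbb N$ and $0<\varepsilon\le1$. If $Y+X$, $Y-X$ and $Y^J(X-\varepsilon Y)$ belong to $\Sigma^2$, then $X^K\in\Sigma^2$ for some odd $K\le11(J+1)/\varepsilon^3$.*

*Proof.* If $\phi$ has degree at most $e$ and is nonnegative on $[-1,1]$, then $Y^e\phi(X/Y)\in\Sigma^2$. Indeed, this binary form is a product of positive semidefinite quadratic forms and nonnegative combinations of $Y+X$ and $Y-X$.

Put $L=\lceil (J+1)/\varepsilon^3\rceil$, $K=2J+4L+3$, and

$$\chi(v)=\int_0^v y^J(1-\varepsilon^2y)^{2L}\,dy\Big/\int_0^{\varepsilon^{-2}}y^J(1-\varepsilon^2y)^{2L}\,dy .$$

The polynomial $\chi$ is nondecreasing on $[0,\infty)$. On $[0,\varepsilon^{-2}]$ it is the distribution function of a scaled beta distribution with mean $\varepsilon^{-2}(J+1)/(J+2L+2)\le\varepsilon/2$. By Markov's inequality, $1-\chi(1)\le\varepsilon/2$.

Now $\phi(u)=u^{K-1}\chi(u^{-2})$ is a nonnegative polynomial of degree at most $K-1-J$. Define

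$$\psi(u)=u^K-(u-\varepsilon)\phi(u)=u^{K-1}\big[\varepsilon+(u-\varepsilon)(1-\chi(u^{-2}))\big].$$

For $\varepsilon\le|u|\le1$ we have $0\le1-\chi(u^{-2})\le\varepsilon/2$. For $0<|u|<\varepsilon$, both $u-\varepsilon$ and $1-\chi(u^{-2})$ are nonpositive. Thus $\psi\ge0$ on $[-1,1]$, and

$$X^K=Y^K\psi(X/Y)+Y^J(X-\varepsilon Y)\cdot Y^{K-1-J}\phi(X/Y)\in\Sigma^2.\qquad\square$$

## 3. Odd powers of convex polynomials

In this section $C$ denotes various constants depending only on $d$, and $A\lesssim B$ means $A\le n^CB$.

Near its minimizer, a strictly convex polynomial has a weighted homogeneous principal part (Schulz [16]). The obstacle to a uniform bound is that the weights, and the coordinates adapted to them, change from one sublevel set to another. We encode all levels in a single weighted homogeneous polynomial in more variables. We then convert this polynomial into a well-conditioned positive definite form.

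### 3.1. Norms attached to the sublevel sets

In Sections 3.1 and 3.2, $f=f_2+\dots+f_d$ is convex, each $f_i$ is homogeneous of degree $i$, and

$$f(x)\ge c_0(\|x\|^2+\|x\|^d)\quad\text{for some }c_0>0.\tag{3.1}$$

No estimate will depend on $c_0$. We also write $f_i$ for the associated symmetric multilinear form.

Let $g(x)=(f(x)+f(-x))/2$. For $\rho>0$, let $N_\rho$ be the norm with unit ball $\{g\le\rho\}$. It depends continuously on $\rho$. We have

$$|f_i(h_1,\dots,h_i)|\le C\rho\,N_\rho(h_1)\cdots N_\rho(h_i),\tag{3.2}$$

$$\rho\,N_\rho(h)^i\le d\,f_i(h)\quad\text{for some even }i\text{ depending on }h\text{ and }\rho,\tag{3.3}$$

$$g\le Cf.\tag{3.4}$$

To see this, note that $0\le f(uh)\le f(h)$ for $u\in[0,1]$. The coefficients of this polynomial in $u$ therefore satisfy $|f_i(h)|\le Cf(h)\le2Cg(h)$. This gives (3.4) and, by polarization, (3.2). If $N_\rho(h)=1$, then the values $f_i(h)$ with $i$ even add up to $\rho$, which gives (3.3).

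Combining (3.2) and (3.3), we also obtain

$$N_\rho\le C\max\{(\rho'/\rho)^{1/2},(\rho'/\rho)^{1/d}\}\,N_{\rho'}.\tag{3.5}$$

A *path* is a right-continuous step function $s:(0,\infty)\to\mathbb R^n$ with finitely many jumps $\Delta s(\rho)=s(\rho)-s(\rho-)$. It goes from its value near $0$ to its value near $\infty$. For a positive function $\omega$, put

$$V_\omega(s)=\sum_\rho\omega(\rho)\,N_\rho(\Delta s(\rho)).$$

We write $V_w$ when $\omega(\rho)=\rho^w$. The basic estimate is an inequality of Hardy type.

**LEMMA 3.1.** *Let $\omega>0$ be continuous, and suppose that $\omega(\rho)^i/\rho$ is monotone for each even $i\le d$. Then every path $s$ from $0$ to $0$ satisfies*

$$\sup_\rho\ \omega(\rho)N_\rho(s(\rho))\le C\,V_\omega(s).$$

*Proof.* Call the supremum $A$. It is finite, and by continuity it also bounds $\omega(\rho)N_\rho(s(\rho-))$. By (3.2), the jump of $f_i(s(\cdot))$ at $\rho'$ has absolute value at most

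$$C\,\frac{\rho'}{\omega(\rho')^i}\,A^{i-1}\,\omega(\rho')N_{\rho'}(\Delta s(\rho')).$$

The value $f_i(s(\rho))$ is the sum of the jumps at $\rho'\le\rho$. It is also minus the sum of the jumps at $\rho'>\rho$. For even $i$, choose the side on which $\rho'/\omega(\rho')^i\le\rho/\omega(\rho)^i$. This gives

$$|f_i(s(\rho))|\le C\rho\,\omega(\rho)^{-i}A^{i-1}V_\omega(s).$$

Take $\rho$ with $\omega(\rho)N_\rho(s(\rho))\ge A/2$, and take $i$ as in (3.3). Then $(A/2)^i\le CA^{i-1}V_\omega(s)$. $\square$

Put $r=d/2$ and $w_a=1/(2a)$ for $a=1,\dots,r$. As in the $J$-method of real interpolation [3], define

$$|h|_a=\inf\{V_{w_a}(s): s\text{ is a path from }0\text{ to }h\}.$$

This is a norm, because (3.1) bounds $\rho^{w_a}N_\rho(h)$ below by a positive multiple of $\|h\|$, uniformly in $\rho$. A single jump at $\rho=g(h)$ shows that

$$|h|_a\le g(h)^{w_a}.\tag{3.6}$$

By John's theorem we may fix Euclidean norms $|\cdot|'_a$ with $|\cdot|_a\le|\cdot|'_a\le\sqrt n\,|\cdot|_a$.

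**LEMMA 3.2.** *Let $I_1,\dots,I_{r-1}$ be disjoint index sets of size $n$. For each $a<r$ there are a basis $(e_\nu)_{\nu\in I_a}$ with dual basis $(\ell_\nu)$, numbers $\rho_\nu>0$, and paths $s_\nu$ from $0$ to $e_\nu$, such that*

$$\rho_\nu^{w_b}|\ell_\nu(h)|\le\sqrt n\,|h|_b\qquad(b=a,a+1),\tag{3.7}$$

$$V_w(s_\nu)\le C\rho_\nu^w\qquad(w_{a+1}\le w\le w_a).\tag{3.8}$$

*Define $P_a(\rho)h=\sum_{\nu\in I_a}\ell_\nu(h)s_\nu(\rho)$ for $1\le a<r$. Put $P_0=\mathrm{Id}$, $P_r=0$, and $B_a=P_{a-1}-P_a$ for $1\le a\le r$. Then $\sum_aB_a=\mathrm{Id}$, and*

$$N_\rho(B_a(\rho)h)\lesssim\rho^{-w_a}|h|_a .\tag{3.9}$$

*The same bound holds for $B_a(\rho-)$.*

*Proof.* Choose a basis orthogonal for both $|\cdot|'_a$ and $|\cdot|'_{a+1}$. Rescale $e_\nu$ and choose $\rho_\nu$ so that $|e_\nu|_b=\rho_\nu^{w_b}$ for $b=a,a+1$. Orthogonality gives (3.7).

Take paths $s',s''$ from $0$ to $e_\nu$ with $V_{w_{a+1}}(s')\le2\rho_\nu^{w_{a+1}}$ and $V_{w_a}(s'')\le2\rho_\nu^{w_a}$. Let

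$$\omega(\rho)=\min\{(\rho/\rho_\nu)^{w_a},(\rho/\rho_\nu)^{w_{a+1}}\}.$$

No even integer lies strictly between $2a$ and $2a+2$, so $\omega$ satisfies the hypothesis of Lemma 3.1. Since $V_\omega(s'-s'')\le4$, we get $N_{\rho_\nu}(s'(\rho_\nu)-s''(\rho_\nu))\le C$.

Let $s_\nu$ equal $s'$ for $\rho<\rho_\nu$ and $s''$ for $\rho\ge\rho_\nu$. For $w\in[w_{a+1},w_a]$, the factor $(\rho/\rho_\nu)^w$ is at most $(\rho/\rho_\nu)^{w_{a+1}}$ on the first range and at most $(\rho/\rho_\nu)^{w_a}$ on the second. This proves (3.8).

By (3.7) and (3.8), $V_{w_b}(P_ah)\lesssim|h|_b$ for $b=a,a+1$. If $1<a<r$, then $B_ah$ is a path from $0$ to $0$, and (3.9) follows from Lemma 3.1 with $\omega=\rho^{w_a}$. For the two remaining values of $a$, apply (3.5) to

$$B_1(\rho)h=\sum_{\rho'>\rho}\Delta P_1(\rho')h,\qquad B_r(\rho)h=\sum_{\rho'\le\rho}\Delta P_{r-1}(\rho')h.$$

The bound for left limits follows by continuity. $\square$

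### 3.2. A weighted homogeneous lift

Put $D=d!$. We introduce two kinds of variables.

* For $1\le a\le r$, there is a vector $z_a\in\mathbb R^n$, written in coordinates orthonormal for $|\cdot|'_a$. Its coordinates have weight $w_a$.
* For $\nu\in I_a$ and $w\in\frac1D\mathbb Z$ with $w_{a+1}<w<w_a$, there is a scalar $y_{\nu,w}$ of weight $w$.

At the endpoints $b=a,a+1$, the symbol $y_{\nu,w_b}$ stands for the linear form $\rho_\nu^{w_b}\ell_\nu(z_b)$. By (3.7), its coefficients are at most $\sqrt n$ in absolute value.

Let $\xi$ be the vector of all these variables, of which there are at most $Cn$. For $\rho>0$, define the linear map $x\mapsto\xi=\iota_\rho(x)$ by

$$z_a=\rho^{-w_a}x,\qquad y_{\nu,w}=(\rho_\nu/\rho)^w\ell_\nu(x).$$

**LEMMA 3.3.** *There is a weighted homogeneous polynomial $F(\xi)$ of weight $1$, with coefficients of absolute value $\lesssim1$, such that $F(\iota_\rho(x))=f(x)/\rho$. Every monomial of $F$ contains a coordinate of some $z_a$.*

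*Proof.* By homogeneity, it suffices to obtain the identity for $\iota_1$. Near $\rho=0$ we have $B_1=\mathrm{Id}$, and near $\rho=\infty$ we have $B_r=\mathrm{Id}$. In each case the other $B_a$ vanish. In particular, (3.2) and (3.9) give $|f_2(h)|\lesssim|h|_1^2$, and we lift $f_2$ to $f_2(z_1)$.

For $3\le i\le d$, consider

$$T(\rho)=\sum_{w_{a_1}+\dots+w_{a_i}\le1}f_i\big(B_{a_1}(\rho)x,\dots,B_{a_i}(\rho)x\big).$$

This equals $0$ near $\rho=0$ and $f_i(x)$ near $\rho=\infty$. Hence $f_i(x)=\sum_\rho\Delta T(\rho)$.

Expand each jump by changing one argument at a time. Fix the changing position $\mu$ and the indices $a_{\mu'}$ in the other positions, and put $w=1-\sum_{\mu'\ne\mu}w_{a_{\mu'}}$. Summing over $a_\mu$ places the jump of $\sum_{b:\,w_b\le w}B_b$ in position $\mu$. This sum is constant if $w<w_r$ or $w\ge w_1$, and it equals $P_a$ if $w_{a+1}\le w<w_a$. Thus $f_i(x)$ is a sum of at most $Cn$ expressions

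$$\ell_\nu(x)\sum_\rho f_i\big(\dots,B_{a_{\mu'}}x,\dots,\Delta s_\nu(\rho),\dots\big),\qquad\nu\in I_a,$$

where each $B_{a_{\mu'}}$ is evaluated at $\rho$ or $\rho-$.

Replace $\ell_\nu(x)$ by $\rho_\nu^{-w}y_{\nu,w}$, and $B_{a_{\mu'}}x$ by $B_{a_{\mu'}}z_{a_{\mu'}}$. The result has weight $1$, contains a $z$-coordinate in every monomial, and gives back the original expression at $\iota_1(x)$. By (3.2), (3.9) and (3.8), its absolute value on the unit cube is

$$\lesssim\rho_\nu^{-w}\sum_\rho\rho\cdot\rho^{-(1-w)}N_\rho(\Delta s_\nu(\rho))=\rho_\nu^{-w}V_w(s_\nu)\le C.$$

Since its degree is at most $d$, its coefficients are $\lesssim1$ in absolute value. $\square$

The polynomial $F$ need not be nonnegative. We show that it is positive near the zeros of some explicit quadrics.

A *link* is a pair $l=(\nu,w)$ for which both $u_l=y_{\nu,w}$ and $v_l=y_{\nu,w+1/D}$ are defined. Put $\theta_l=\rho_\nu^{1/D}$. For any two links, define

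$$G_{ll'}=\frac{\theta_{l'}v_lu_{l'}-\theta_lu_lv_{l'}}{\max(\theta_l,\theta_{l'})}.$$

Each $G_{ll'}$ is weighted homogeneous of weight at most $1$, has coefficients of absolute value $\lesssim1$, and vanishes at $\iota_1(x)$.

**LEMMA 3.4.** *There is $\delta\gtrsim1$ such that $F\gtrsim1$ on*

$$\Omega=\{\xi\text{ real}:\ \tfrac12\le\|\xi\|_\infty\le1,\ \ |G_{ll'}(\xi)|\le\delta\text{ for all }l,l'\}.$$

*Proof.* Let $\delta=\eta^4$, where $0<\eta<1$ will be chosen last. No implied constant depends on $\eta$. Fix $\xi\in\Omega$, so that $|u_l|,|v_l|\lesssim1$.

*Step 1: choice of a level.* We find a real $\tau\ne0$ such that

$$|v_l-\tau\theta_lu_l|\lesssim\eta\max(1,|\tau|\theta_l)\quad\text{for all }l.\tag{3.10}$$

If all $|u_l|<\eta$, any sufficiently large $\tau$ works. Otherwise, among the links with $|u_l|\ge\eta$, choose one with the largest $\theta_l$ and label it $0$. Put $\tau_0=v_0/(\theta_0u_0)$. Let $\tau=\tau_0$ if $|\tau_0|\ge\eta/\theta_0$, and let $\tau=\eta/\theta_0$ otherwise.

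If $\theta_l>\theta_0/\eta^2$, then $|u_l|<\eta$ and $|\tau|\theta_l>1/\eta$, so (3.10) holds. If $\theta_l\le\theta_0/\eta^2$, then

$$|v_l-\tau_0\theta_lu_l|=\frac{|G_{l0}|\max(\theta_l,\theta_0)}{\theta_0|u_0|}\le\eta .$$

When $\tau\ne\tau_0$, replacing $\tau_0$ by $\tau$ adds at most $2\tau\theta_l|u_l|$. This is $\lesssim\eta$ if $\theta_l\le\theta_0$, and it is at most $2\eta\tau\theta_l$ otherwise. This proves (3.10).

Multiplying each variable of weight $w$ by $(-1)^{Dw}$ preserves $F$ and $\Omega$, and replaces $\tau$ by $-\tau$ in (3.10). So we may assume $\tau>0$. Put $\rho=\tau^{-D}$, so that $\tau\theta_l=(\rho_\nu/\rho)^{1/D}$.

For $\nu\in I_a$, let $b=a+1$ if $\rho_\nu\le\rho$, and let $b=a$ otherwise. Iterating (3.10) from the endpoint $w_b$ gives

$$\big|y_{\nu,w}-(\rho_\nu/\rho)^{w-w_b}y_{\nu,w_b}\big|\lesssim\eta\tag{3.11}$$

for all $w\in\frac1D\mathbb Z\cap[w_{a+1},w_a]$. Here the factor $(\rho_\nu/\rho)^{w-w_b}$ is at most $1$.

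*Step 2: choice of a point.* Put $x_a=\rho^{w_a}z_a$. Let $w(\nu)$ be the endpoint other than $w_b$. Taking $w=w(\nu)$ in (3.11) gives

$$|\ell_\nu(x_{a+1}-x_a)|\lesssim\eta\,(\rho/\rho_\nu)^{w(\nu)}.\tag{3.12}$$

Define $x=\sum_aB_a(\rho)x_a$. For each $c\in\{1,\dots,r\}$,

$$x-x_c=\sum_{c\le a<r}P_a(\rho)(x_{a+1}-x_a)-\sum_{a<c}(\mathrm{Id}-P_a(\rho))(x_{a+1}-x_a).$$

Let $\nu\in I_a$. If $a\ge c$, then $w_c\ge w(\nu)$. Summing the jumps at $\rho'\le\rho$ and using (3.8) gives

$$|s_\nu(\rho)|_c\le\rho^{w_c-w(\nu)}V_{w(\nu)}(s_\nu)\le C\rho^{w_c}(\rho_\nu/\rho)^{w(\nu)}.$$

If $a<c$, then $w_c\le w(\nu)$, and the jumps at $\rho'>\rho$ give the same bound for $|e_\nu-s_\nu(\rho)|_c$. Together with (3.12), these bounds yield $|\rho^{-w_c}x-z_c|_c\lesssim\eta$ for all $c$.

The left side of (3.11) vanishes at $\xi'=\iota_\rho(x)$. Hence (3.7) and (3.11) extend the estimate to the $y$-coordinates, and $\|\xi-\xi'\|_\infty\lesssim\eta$.

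*Step 3: positivity.* Suppose $\eta$ is small enough that $\|\xi-\xi'\|_\infty\le1/4$. Each $|y'_{\nu,w}|$ is at most the larger of its two endpoint values. So (3.7), (3.6) and (3.4) give

$$\tfrac14\le\|\xi'\|_\infty\lesssim\max_a\rho^{-w_a}|x|_a\le\max_a\,(Cf(x)/\rho)^{w_a}.$$

Therefore $F(\xi')=f(x)/\rho\gtrsim1$. Since $|F(\xi)-F(\xi')|\lesssim\eta$, the lemma follows by taking $\eta=n^{-C}$ with $C$ large. $\square$

### 3.3. From weighted forms to ordinary forms

Fix a positive integer $E$. Let $Z(\xi)$ be the vector of all monomials $\xi^\alpha$ of weight $E$, and let $Z=(Z_\alpha)$ be corresponding new variables. A *binomial relation of degree $e$* is a polynomial

$$Z_{\alpha_1}\cdots Z_{\alpha_e}-Z_{\beta_1}\cdots Z_{\beta_e}\qquad\text{with }\textstyle\sum\alpha_i=\sum\beta_i.$$

The constants in the next lemma do not depend on the number of variables.

**LEMMA 3.5.** *There are positive integers $E,M$ and a number $c>0$, depending only on $d$, with $D!\mid E$ and $M\ge2$, such that the following hold.*

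1. *For every positive integer $e$, each monomial of weight $eE$ is a product of $e$ monomials of weight $E$.*
2. *Let $Z$ be real with $\|Z\|_\infty=1$, and let $\gamma>0$. Suppose that all binomial relations of degree at most $M$ have absolute value at most $\gamma$ at $Z$. Then $\|Z-\epsilon_0Z(\xi)\|_\infty\le C\gamma^c$ for some sign $\epsilon_0$ and some real $\xi$ with $\|\xi\|_\infty\le1$.*

*Proof.* Take $E=D!\,E_1$ with $E_1\ge D$. Given a monomial of weight at least $2E$, group its factors of equal weight into packets of weight $D!$. There are at most $D$ distinct weights, so the leftover factors have total weight less than $E$. We can therefore split off $E_1$ packets. Repeating this proves part 1.

We now fix $E_1$ and $M$. For a nonempty set $Q_0$ of variables with pairwise distinct weights, consider

$$\Lambda=\{(\alpha,e)\in\mathbb Z^{Q_0}\times\mathbb Z:\ \operatorname{wt}(\alpha)=eE\}.$$

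This is a direct summand of $\mathbb Z^{Q_0}\times\mathbb Z$. If $E_1$ is large, it is generated by the vectors $(\alpha,1)\in\Lambda$ with $\alpha\ge0$. Indeed, one such $\alpha$ has all entries large, and it stays nonnegative after adding any vector from a fixed basis of the lattice of weight zero.

There are only finitely many sets of weights, so one $E_1$ works for all of them. The integer relations among these generators form a finitely generated group, and each of them corresponds to a binomial relation. Choose $M\ge DE$ so that, for every set of weights, the relations of degree at most $M$ generate this group.

For part 2 we may assume that $\gamma$ is small in terms of $d$. For a variable $\xi_q$ of weight $w$, let $R_q$ be the $(w/E)$-th power of the absolute value of the entry of $Z$ belonging to $\xi_q^{E/w}$. The monomial $(\xi^\alpha)^{DE}$ is a product of $DE$ such pure powers. The corresponding relation gives

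$$\big||Z_\alpha|-R^\alpha\big|\le\gamma^{1/(DE)}.$$

Put $c=1/(2dEM)$ and $Q=\{q:R_q\ge\gamma^c\}$. If $\alpha$ is not supported in $Q$, then $R^\alpha$ and $|Z_\alpha|$ are both at most $2\gamma^c$. If $\alpha$ is supported in $Q$, then $|Z_\alpha|\ge\frac12\gamma^{1/(2M)}$, because $|\alpha|\le dE$. A product of at most $M$ entries of the latter kind has absolute value greater than $\gamma$. Their signs therefore satisfy all binomial relations of degree at most $M$ exactly.

It remains to find signs $\epsilon_0,\epsilon_q$ such that

$$\operatorname{sgn}Z_\alpha=\epsilon_0\prod_q\epsilon_q^{\alpha_q}\quad\text{whenever }\alpha\text{ is supported in }Q.\tag{3.13}$$

We can then take $\xi_q=\epsilon_qR_q$, with $\epsilon_q=1$ for $q\notin Q$.

Let $Q_0\subseteq Q$ contain one representative of each weight occurring in $Q$. By the choice of $M$, the signs of the entries supported in $Q_0$ define a homomorphism $\Lambda\to\{\pm1\}$. Extending it to $\mathbb Z^{Q_0}\times\mathbb Z$ gives (3.13) for these entries.

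For $q\in Q\setminus Q_0$, with weight $w$ and representative $q_0$, choose $\epsilon_q$ so that (3.13) holds for $\xi_q\xi_{q_0}^{E/w-1}$. If $\alpha_q>0$, we have the quadratic relation

$$\xi^\alpha\cdot\xi_{q_0}^{E/w}=(\xi^\alpha\xi_{q_0}/\xi_q)\cdot\xi_q\xi_{q_0}^{E/w-1}.$$

It proves (3.13) by induction on the number of factors outside $Q_0$. $\square$

### 3.4. The uniform exponent

We can now prove the main result.

**THEOREM 3.6.** *For every even $d\ge4$ there is a constant $C(d)$ with the following property. If $n\ge2$ and $f$ is a nonnegative convex polynomial on $\mathbb R^n$ of degree at most $d$, then $f^k\in\Sigma^2$ for every integer $k\ge n^{C(d)}$.*

*Proof.* First assume that $f$ is as in Section 3.1. Take $F$, $\Omega$, $E$ and $M$ from Lemmas 3.3–3.5, and put

$$j=2E+1,\qquad\sigma=\sum_{a=1}^r\Big(\sum_{i=1}^nz_{a,i}^2\Big)^a,\qquad S=\|Z(\xi)\|^2.$$

Let $A\lesssim1$ be the sum of the absolute values of the coefficients of $F^j$. Define $X=F^j$ and $Y=A\sigma S$. Both have weight $j$.

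We claim that $Y\pm X$ are sums of squares. Each monomial of $X$ contains at least $j>r^2$ factors that are $z$-coordinates. So for some $a$ it contains $2a$ factors from $z_a$, and these have total weight $1$. By part 1 of Lemma 3.5, the monomial can be written as $\mu\mu'$, where each of $\mu,\mu'$ is a monomial of degree $a$ in $z_a$ times a monomial of weight $E$. Both $\sigma S-\mu^2$ and $\sigma S-\mu'^2$ are sums of squares. Hence so are $\sigma S\pm\mu\mu'$, and the claim follows.

On $\Omega$ we have $F\gtrsim1$. Since every monomial of $F$ contains a $z$-coordinate, we also have $\sigma\gtrsim1$ there. We can thus choose $\varepsilon\le1$ with $\varepsilon\gtrsim1$ such that

$$H=\sigma^{2E-1}(X-\varepsilon Y)\gtrsim1\quad\text{on }\Omega.$$

The weight of $H$ is $4E$, so $H=\hat H(Z(\xi))$ for a quartic form $\hat H$ with coefficients of absolute value $\lesssim1$.

Since $D!\mid E$, each $G_{ll'}$ has a power of weight $E$, and this power is a linear form in $Z(\xi)$. Let $\mathcal R$ consist of these linear forms and all binomial relations of degree at most $M$. The number of variables $Z_\alpha$, the size of $\mathcal R$, and the absolute values of the coefficients of its members are all $\lesssim1$. Every member of $\mathcal R$ vanishes at $Z(\iota_1(x))$.

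Suppose that $\|Z\|_\infty=1$ and $|R(Z)|\le\gamma$ for all $R\in\mathcal R$, where $\gamma=n^{-C}$ with $C$ large. Take $\xi$ from Lemma 3.5. Then $\|\xi\|_\infty\ge\|Z(\xi)\|_\infty\ge1/2$, and the linear forms in $\mathcal R$ show that $|G_{ll'}(\xi)|\le\delta$. Thus $\xi\in\Omega$. Since $\hat H$ is even and $Z$ is within $C\gamma^c$ of $\pm Z(\xi)$, we obtain $\hat H(Z)\gtrsim1$.

At every other point with $\|Z\|_\infty=1$, some $R(Z)^2$ exceeds $\gamma^2$. Hence, for a suitable $A'\lesssim1$, the form

$$\Pi(Z)=\|Z\|^{2M-4}\hat H(Z)+A'\sum_{R\in\mathcal R}\|Z\|^{2M-2\deg R}R(Z)^2$$

satisfies $1\lesssim\Pi\lesssim1$ on the unit sphere. By Theorem 2.2, $\|Z\|^{2J}\Pi$ is a sum of squares for some $J\lesssim1$.

Now substitute $\xi=\iota_1(x)$ and $Z=Z(\xi)$. The terms involving $\mathcal R$ vanish, and we obtain

$$S^{J+M-2}\sigma^{2E-1}(X-\varepsilon Y)\in\Sigma^2.$$

Multiplying by powers of $S$ and $\sigma$ gives $Y^{J'}(X-\varepsilon Y)\in\Sigma^2$ with $J'=J+M+2E$. After the substitution, $X=f^j$. Lemma 2.3 therefore yields $f^{jK}\in\Sigma^2$ with $jK$ odd and $jK\lesssim1$. Larger odd exponents follow on multiplying by $f^2$, and even exponents are trivial.

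Finally, let $f$ be any nonnegative convex polynomial of degree at most $d$. For $\eta>0$, the polynomial $f^{(\eta)}=f+\eta(\|x\|^2+\|x\|^d)$ attains a minimum value $\beta\ge0$. It is strongly convex, and its leading form is positive definite. After a translation, $f^{(\eta)}-\beta$ therefore satisfies the assumptions of Section 3.1. By the first part and (2.1), $(f^{(\eta)})^k\in\Sigma^2$ for every odd $k\ge n^{C(d)}$. The cone of sums of squares of degree at most $kd$ is closed, so we may let $\eta\to0$. $\square$

**COROLLARY 3.7.** *Suppose that problem (1.1) satisfies Assumption 1. Let $k\ge n^{C(d)}$ be odd, and let $t=kd/2$. Then*

$$p_{\min}=\max\{\lambda:\ (p_0-\lambda)^k\in\mathcal M_t(p_1,\dots,p_m)\}.$$

*Proof.* Membership implies $p_0\ge\lambda$ on the feasible set, because $k$ is odd. Conversely, let $\lambda\le p_{\min}$ and take $\bar y$ from Theorem 2.1. The polynomial $f=p_0-\lambda-\sum_i\bar y_ip_i$ is convex and nonnegative. By (2.1),

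$$(p_0-\lambda)^k=f^k+\Phi_k(p_0-\lambda,f)\sum_i\bar y_ip_i.$$

By Theorem 3.6, this is a representation of the required kind. $\square$

**REMARK 3.1.** Theorem 3.6 writes a nonzero nonnegative convex polynomial $f$ as a sum of squares of rational functions with the common denominator $f^{(k-1)/2}$. This denominator vanishes only where $f$ does, and its degree is polynomial in $n$ for fixed $d$. For comparison, the degree bound of Lombardi, Perrucci and Roy [10] for arbitrary nonnegative polynomials is a tower of five exponentials.

## 4. Complexity of the certificates

### 4.1. The size of the semidefinite programs

For given $\lambda$, condition (1.2) is a semidefinite feasibility problem with $m+1$ matrix variables of order at most $\binom{n+t}{n}$. For fixed $d$, Corollary 3.7 makes it exact with matrices of order $2^{O(n\log n)}$, whatever the coefficients of the problem are.

Since $\lambda$ enters nonlinearly, this is a family of feasibility problems rather than a single semidefinite program. It does not compete with the ellipsoid method for finding approximate solutions; see [7, §4.2] and [17].

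### 4.2. A linear lower bound

Matrices of order $2^{\Omega(n)}$ cannot be avoided in (1.2), even under the stronger assumptions of [7].

**THEOREM 4.1.** *There is $c>0$ such that, for all large $n$, there is a nonnegative convex quartic $f$ on $\mathbb R^n$ with $f(0)=0$ and $\nabla^2f(0)\succ0$, no odd power of which lies in $\mathcal M_t(n-\|x\|^2)$ for any $t\le cn$. In particular, $f^k\notin\Sigma^2$ for odd $k\le cn/2$.*

*Proof.* We convexify a random system of parity equations. Adding a dominating convex term is a familiar device [1]; here that term must also be small on $\{\pm1\}^n$.

Put $\theta=1/200$, $\kappa=\theta^2$ and $L=(18/\kappa)^{1/2}$. Let $\Gamma$ be a large integer constant. Independently choose $\Gamma n$ uniformly random triples $e\subset\{1,\dots,n\}$ and uniformly random signs $b_e$. Write $x^e=\prod_{i\in e}x_i$ and $x_e=(x_i)_{i\in e}$. Define

$$T(x,u,v)=\sum_eb_e\sum_{(i,j,l)}x_iu_jv_l,$$

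where the inner sum runs over the six orderings of $e$. For large $n$, the following three properties hold simultaneously with positive probability.

**(a)** For some $c=c(\Gamma)>0$, there is a linear functional $\mathcal L$ on the polynomials of degree at most $2cn$ with $\mathcal L(1)=1$. It is nonnegative on squares, and it vanishes on the multiples of $x_i^2-1$ and of $x^e-b_e$ in this space. This is the theorem of Grigoriev [6] and Schoenebeck [15], and it holds with probability tending to $1$.

**(b)** Every set $S$ with $|S|\le n/L^2$ meets at most $\kappa\Gamma|S|$ of the triples in two or more elements. Indeed, for $|S|=s$ the expected number of such triples is at most $3\Gamma s^2/n$. By the binomial tail bound, the probability that some set of size $s$ fails is at most

$$\Big(\frac{3n}{s}\Big)^s\Big(\frac{9s}{\kappa n}\Big)^{\kappa\Gamma s}\le\Big(\frac{27}{\kappa}\,2^{1-\kappa\Gamma}\Big)^s\le10^{-s}.$$

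**(c)** We have $|T(x,u,v)|\le20\sqrt\Gamma\,n$ for all $x,u,v\in[-1,1]^n$. This holds with probability tending to $1$, by Hoeffding's inequality and a union bound over the $8^n$ triples of sign vectors.

Fix such a system, and define

$$f(x)=\frac1{14}\Big(\Gamma\|x\|^2+\sum_e\big(\|x_e\|^2+\|x_e\|^4\big)\Big)-\sum_eb_ex^e.$$

For $\|v\|^2=n$,

$$v^T\nabla^2f(x)v\ge\frac{\Gamma n}7+\sum_e\Big(\frac17+\frac27\|x_e\|^2\Big)\|v_e\|^2-T(x,v,v).\tag{4.1}$$

Each triple contributes three terms $2b_ex_iv_jv_l$ to $T(x,v,v)$. Those with $|x_i|>4$ contribute at most $\frac14\sum_e\|x_e\|^2\|v_e\|^2$ in total. The remaining terms fall into three classes.

1. The terms with $|v_j|,|v_l|\le L/\theta$ add up to a value of $T$ at vectors whose large coordinates have been set to zero. By (c), their sum is at most $80(L/\theta)^2\sqrt\Gamma\,n$. For large $\Gamma$ this is at most $\Gamma n/50$.

2. If one of $|v_j|,|v_l|$ exceeds $L/\theta$ and the other is at most $L$, the term is at most $8\theta\|v_e\|^2$.

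3. In all other terms, $j$ and $l$ belong to $S=\{j:|v_j|>L\}$, and $|S|\le n/L^2$. View these terms as the edges $jl$ of a multigraph on $S$. By (b), every nonempty subgraph has a vertex of degree at most $6\kappa\Gamma$. We can therefore orient the edges so that all out-degrees are at most $6\kappa\Gamma$. An edge $j\to l$ contributes at most $4\theta v_l^2+4v_j^2/\theta$. The first summand is at most $8\theta\|v_e\|^2$, and the second summands add up to at most $24\theta\Gamma n$.

Altogether,

$$T(x,v,v)\le\Big(\frac1{50}+24\theta\Big)\Gamma n+\sum_e\Big(24\theta+\frac14\|x_e\|^2\Big)\|v_e\|^2.$$

Since $\frac1{50}+24\theta=0.14<\frac17$, (4.1) shows that $\nabla^2f\succ0$ everywhere. Also $f(0)=0$ and $\nabla f(0)=0$, so $f\ge0$.

Modulo the equations in (a), and using only multiples of degree at most $4$, the polynomial $f$ equals the constant $-\Gamma n/14$. Suppose that $f^k\in\mathcal M_t(n-\|x\|^2)$ with $k$ odd and $t\le cn$. Then $4k\le2t$, so $\mathcal L(f^k)=(-\Gamma n/14)^k<0$. But (a) shows that $\mathcal L$ is nonnegative on $\mathcal M_t(n-\|x\|^2)$, a contradiction. $\square$

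## 5. Conclusion and open questions

The unbounded order found by de Klerk and Laurent comes from certifying the first power of $p_0-p_{\min}$. Under Assumption 1, a suitable odd power has a certificate whose order depends only on $n$ and $d$ (Corollary 3.7).

For fixed even $d\ge4$ and large $n$, the least odd exponent that makes every nonnegative convex polynomial of degree at most $d$ a sum of squares lies between a positive multiple of $n$ and $n^{C(d)}$ (Theorems 3.6 and 4.1). The worst-case order of the matrices in an exact certificate (1.2) therefore lies between $2^{\Omega(n)}$ and $2^{O(n\log n)}$.

The constant $C(d)$ produced by the proof is large, and no attempt was made to optimize it. Two questions are not settled here: whether an exponent linear in $n$ suffices for fixed $d$, and whether the exponent for inhomogeneous convex polynomials can be bounded independently of $d$.
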